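# Valleys of the Target Error and a Cube-Root Law for Weighted Multi-Source Domain Adaptation

Claude

*Autonomous unpublished manuscript*

We consider domain adaptation methods that minimize a weighted sum of source and target errors. In the two-stage framework of Chattopadhyay et al., a parameter $\mu$ sets the influence of the sources, and the error bound has at most one valley as a function of $\mu$. We determine how far the true error can depart from this shape. Our results concern exact minimization of the 0–1 loss, with a source term independent of the $n$ labeled target samples. For classes of at most $2^d$ hypotheses with $C\ln n\le d\le cn^{1/3}$, the expected target error can have order $d$ valleys of depth $\frac1{30}\sqrt{d/n}$ while $\mu$ doubles, and this order is optimal. We also count the empirical error vectors that different weights can select. With $k$ sources, $n$ independent samples per domain and uniform instance weights, their expected number is at most $n^{k/3}$ times a polylogarithmic factor, for fixed $k$ and fixed VC dimension. This holds for all distributions, and a class of VC dimension $k$ attains the exponent.

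## 1. INTRODUCTION

A classifier for a new subject, such as a detector of muscle fatigue, is often trained on few labeled samples from that subject and many from others. The 2SW-MDA framework [Chattopadhyay et al. 2012] assigns weights $\alpha_i^s$ to the source instances and $\beta^s$ to the source domains. It then computes

$$\hat h_\mu\in\arg\min_{h\in\mathbb H}\ \mu\,\hat\epsilon_{\alpha,\beta}(h)+\hat\epsilon_T(h),\tag{1}$$

where the two terms are the weighted source error and the empirical target error.

The guarantee proved for (1) is convex in $\mu/(1+\mu)$, like the earlier one in [Ben-David et al. 2010]. Chattopadhyay et al. also report a bell shaped performance curve in their experiments. This suggests that a sharper bound of the same shape might describe the error itself, and that a coarse search over $\mu$ is enough. An upper bound cannot settle either question.

In this paper we present upper bounds and matching constructions for two measures of the dependence of (1) on its weights. The loss is the 0–1 loss and the minimization is exact.

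The first measure is the number of valleys of the expected target error, for a source term independent of the labeled target sample. Let $|\mathbb H|\le2^d$ and $C\ln n\le d\le cn^{1/3}$. We construct a problem with order $d$ valleys in $1\le\mu\le2$, each as deep as the usual estimation error $\sqrt{d/n}$, up to a constant. In this problem all nearly optimal values of $\mu$ lie in a window of relative width $O(1/d)$. We prove that no problem has a larger order of such valleys, and that a grid of relative spacing of order $1/d$ suffices at this accuracy.

The second measure is the number of different solutions, counted by their empirical errors. With arbitrary instance weights, thresholds on the line can already give $n+1$ solutions as $\mu$ varies. We show that for a random sample and a polynomial range of $\mu$, every class of fixed VC dimension gives at most $n^{1/3}$ solutions in expectation, up to logarithms. With $k$ domain weights free and uniform instance weights, the exponent is $k/3$. Cube-root counts are classical in isotonic regression. Our bound needs no ordering of the hypotheses and no smoothness, curvature or noise condition.

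## 2. PROPOSED ANALYSIS

### 2.1. Problem Setting and Motivation

Let $\ell_h(z)\in\{0,1\}$ be the loss of $h$ on a labeled sample $z$. We assume the usual measurability conditions. The letters $c,C$ denote positive absolute constants, and $d\ge1$.

*The error curve.* The target sample consists of $n$ i.i.d. labeled points. The function $\hat\epsilon_{\alpha,\beta}$ is assumed independent of this sample. Thus $\alpha$ and $\beta$ may be any nonnegative weights computed from the source data and from separate unlabeled target data. Let $\epsilon_T$ be the true target error and put

$$\mathcal E(\mu)=E\,\epsilon_T(\hat h_\mu),$$

with ties in (1) broken arbitrarily.

DEFINITION 1. *The curve $\mathcal E$ has $V$ valleys of depth $\varepsilon$ in an interval if the interval contains $\mu_1<\dots<\mu_{2V+1}$ with*

$$\mathcal E(\mu_{2i})\le\min\{\mathcal E(\mu_{2i-1}),\mathcal E(\mu_{2i+1})\}-\varepsilon,\qquad i=1,\dots,V.$$

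*The solution set.* Let $S_1,\dots,S_k$ be independent samples, where $S_s$ has $n_s\ge1$ i.i.d. points from $P_s$. Let $\Omega:\mathbb H\to[0,\infty)$ be independent of them; we always condition on $\Omega$. For $w\in(0,\infty)^k$ define

$$J_w(h)=\Omega(h)+\sum_{s=1}^k w_sL_s(h),\qquad L_s(h)=\sum_{z\in S_s}\ell_h(z).\tag{2}$$

For a set $W$ of weights, $N(W)$ is the number of vectors $(L_1(h),\dots,L_k(h))$ such that $h$ minimizes $J_w$ for some $w\in W$. All tied minimizers are included.

Problem (1) takes this form in two ways. If only $\mu$ varies, then $\Omega$ is the weighted source term, the target is the single random sample, and $w_1=1/(\mu n)$. If $\alpha\equiv1$ and both $\mu$ and $\beta$ vary, then $\Omega$ is the target term and $w_s=\mu\beta^s/n_s$.

Table I. Notation.

| Notation | Explanation |
|---|---|
| $L_s(h)$ | Number of errors of $h$ on $S_s$ |
| $\epsilon_s(h)=P_s\ell_h$ | True error in domain $s$ |
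| $\rho_s(h,g)=n_sP_s(\ell_h\ne\ell_g)$ | Expected number of disagreements on $S_s$ |
| $\mathcal E(\mu)$ | Expected target error of (1) |
| $N(W)$ | Number of error vectors selected by weights in $W$ |

### 2.2. Tilting the Samples

Both upper bounds rest on one observation. If $h$ is optimal, it stays optimal when some of its errors are replaced by points that it classifies correctly. A few replacements give $h$ a definite lead and change the law of the sample only slightly.

In this subsection $\mathbb H$ is finite and $D\ge\max\{2,\ln|\mathbb H|,\ln k\}$.

DEFINITION 2. *A tilt toward $h$ is a family of functions $\varphi_{h,s}$ with values in $[-1,1]$ and $P_s\varphi_{h,s}=0$, which are nonpositive where $\ell_h=1$ and nonnegative where $\ell_h=0$. Let $\widetilde\Pr_h$ be the law of the samples when each $P_s$ is replaced by $(1+\varphi_{h,s})P_s$. Put*

$$G_s(h,g)=n_sP_s\big[|\varphi_{h,s}|\,\mathbf 1\{\ell_h\ne\ell_g\}\big],\qquad \Gamma_s(h,g)=\tfrac12G_s(h,g)\,\mathbf 1\{G_s(h,g)\ge64D\}.$$

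LEMMA 1. *Fix a tilt toward each $h\in\mathbb H$.*

*(i) For each $h$, the original and tilted samples can be coupled so that, with probability at least $1-e^{-2D}$, their error counts satisfy*

$$\tilde L_s(g)-\tilde L_s(h)\ge L_s(g)-L_s(h)+\Gamma_s(h,g)\quad\text{for all }g,s.$$

*(ii) Let $q\ge2$. Suppose that $q\|\varphi_{h,s}\|_\infty\le1$ for all $h,s$, and that $\sum_sn_sP_s\varphi_{h,s}^2\le\chi$ for all $h$. Then any events $A_h$ satisfy*

$$\sum_h\widetilde\Pr_h(A_h)\le e^{q\chi+D/q}\Big(\sum_h\Pr(A_h)\Big)^{1-1/q}.$$

The proof is given in Appendix A.

### 2.3. Bound on the Variation of the Target Error

We first bound how quickly the error can fall as the source weight increases.

THEOREM 1. *Consider (1) with a source term independent of the $n\ge8$ labeled target samples. Let $D\ge\ln(n|\mathbb H|)$ if $\mathbb H$ is finite, or let $D=d\ln n$ if its VC dimension is at most $d$. For $0<\mu<\mu'$,*

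$$\mathcal E(\mu)-\mathcal E(\mu')\le C\sqrt{\frac Dn}\left(\sqrt{D\ln\frac{\mu'}\mu}+\Big(\frac{D^3}{n}\Big)^{1/4}\right).\tag{3}$$

*Consequently, if $\kappa>0$ and $n\ge(2C/\kappa)^4D^3$, an interval $[a,e^Ra]$ contains at most $4C^2DR/\kappa^2$ valleys of depth $\kappa\sqrt{D/n}$.*

The proof is given in Appendix C. Under the same condition on $n$, rounding $\mu$ down to a geometric grid of ratio $\exp(\kappa^2/(4C^2D))$ increases the expected error by at most $\kappa\sqrt{D/n}$.

### 2.4. Bound on the Number of Solutions

Next we state the cube-root law.

THEOREM 2. *Consider (2) for a class of VC dimension at most $d$. Let $m=2+\sum_sn_s$, $R\ge1$, and $W=\prod_s[a_s,e^Ra_s]$ with all $a_s>0$. For all distributions $P_s$ and every $\Omega$ independent of the samples,*

$$E\,N(W)\le\prod_{s=1}^k\Big(Ck^3(d\ln m)^{11}R^{2/3}\,n_s^{1/3}\Big).$$

With uniform instance weights, the restriction on the range can be removed.

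COROLLARY 1. *Suppose that $k$ sources and the target have independent i.i.d. samples of size at most $n$ each, that $\alpha\equiv1$, and that the VC dimension is at most $d$. As $\mu$ and $\beta$ range over all positive weights, the expected number of error vectors of minimizers of (1) is at most*

$$\big(Ck^4d^{11}\ln^{12}(2kn)\big)^k\,n^{k/3}.$$

Both proofs are given in Appendix D.

## 3. RELATED WORK

Bounds for weighted source and target errors were given in [Ben-David et al. 2010; Chattopadhyay et al. 2012]. Chen *et al.* [2019] proved convexity of such a bound in connection with tuning the weight, and observed that measured accuracy is not always concave. Chen and Feng [2026] study how accuracy on a source–target mixture converts into target risk. Our results differ in that they bound the variation of the actual error between nearby weights.

The order $n^{1/3}$ is known for the number of pieces of isotonic regression [Meyer and Woodroofe 2000] and of the Grenander estimator [Groeneboom 2011]. These problems correspond to a single chain of thresholds. Kim and Pollard [1990] obtained cube-root convergence rates for more general classes under regularity conditions. Our lower bound in Theorem 4 uses their standard rate argument. The new part of the cube-root law is the upper bound for every VC class and distribution. The general bounds known to us are deterministic: Sauer's lemma gives $O(n^d)$, and the lattice polytope theorem of Andrews [1963] gives $O(n^{k(k+1)/(k+2)})$ extreme error vectors in the setting of Corollary 1.

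Smoothed analysis gives polynomial bounds on the number of Pareto optimal solutions when one objective is arbitrary and the others have independent coefficients of bounded density [Moitra and O'Donnell 2012]. Here the randomness is discrete sampling noise, and the bound per weight is sublinear in $n$.

The proofs borrow several ideas. Changing the data in favor of the winner and then counting is the idea of Ta-Shma's proof [2015] of the isolation lemma, and is related to the winner gap of Beier and Vöcking [2006]. We localize it with the random partition of Calinescu *et al.* [2004]. The last counting step adapts the parametrization of monotone maps in [Minty 1962]. The first construction below uses the classical fact that the minimum of many independent variables can be much more concentrated than each of them.

## 4. CONSTRUCTIONS

Both constructions use deterministic labeling functions and uniform instance weights.

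### 4.1. An Error Curve with Many Valleys

Let $C\ln n\le d\le n^{1/3}$ and $n\ge2$. Put $\tau=\lfloor\sqrt{nd}/15\rfloor$ and $M=\lfloor10^{-6}d\rfloor$. For $j=1,\dots,M$ define

$$x_j=\lceil n/3\rceil+j\tau,\qquad np_j=\begin{cases}x_j+4\tau,&j\text{ odd},\\x_j+\tau,&j\text{ even},\end{cases}\qquad \Omega_j=\frac n2-j\tau+\frac{j^2\tau}{4M}.$$

Let $F_j$ be the distribution function of $\mathrm{Bin}(n,p_j)$. The class $\mathbb H$ is a disjoint union of groups $\mathbb H_j$ of size $\lceil1/F_j(x_j)\rceil$.

An input consists of one sign that gives its label and one sign for each hypothesis, which that hypothesis outputs. The errors of all hypotheses are independent. A member of $\mathbb H_j$ errs with probability $p_j$ in the target and $\Omega_j/n$ in the single source. The source sample has at least $n^2$ points.

The best member of group $j$ makes about $x_j$ errors on the target sample. Increasing $\mu$ selects the groups in order, and the odd groups overfit more than the even ones.

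THEOREM 3. *In this construction $|\mathbb H|\le2^d$, and the following hold for every tie-breaking rule.*

*(i) The curve $\mathcal E$ has at least $cd$ valleys of depth $\frac1{30}\sqrt{d/n}$ in $[1,2]$.*

*(ii) There is an interval $[a,(1+C/d)a]$ outside which $\mathcal E(\mu)\ge\inf\mathcal E+\frac1{30}\sqrt{d/n}$.*

The proof is given in Appendix E.

### 4.2. A Problem with Many Solutions

The input space consists of $k$ copies of $[0,1]$. For $t\in[0,1]^k$, the hypothesis $h_t$ is positive exactly on $[0,t_s]$ in copy $s$. This class has VC dimension $k$. Source $s$ is uniform on copy $s$ and has positive labels. The target chooses a copy uniformly, has density $2x$ on it, and has negative labels. Each domain has $n$ samples.

THEOREM 4. *For each $k$ there is $c_k>0$ such that, for all large $n$, this construction has at least $c_kn^{k/3}$ error vectors of minimizers in expectation. It suffices to let each $\mu\beta^s$ range over $[1/k,2/k]$.*

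The proof is given in Appendix F.

## 5. RESULTS AND ANALYSIS

Table II compares the constructions with the upper bounds. Valleys have depth $\frac1{30}\sqrt{d/n}$ and are counted in $1\le\mu\le2$. The first row uses Theorem 1 with $D=d$. The second uses $D=d\ln n$ and $\kappa=1/(30\sqrt{\ln n})$.

Table II. Worst-case orders.

| Quantity | Conditions | Lower bound | Upper bound |
|---|---|---|---|
| Valleys, at most $2^d$ hypotheses | $C\ln n\le d\le cn^{1/3}$ | $d$ | $d$ |
| Valleys, VC dimension at most $d$ | $d\ge C\ln n$, $n\ge Cd^3\ln^5n$ | $d$ | $d\ln^2n$ |
| Expected solutions, $\alpha\equiv1$ | fixed $d\ge k$ | $n^{k/3}$ | $n^{k/3}\ln^{12k}n$ |

Theorem 3 limits every refinement of the 2SW-MDA bound that keeps its shape. Let $U\ge\mathcal E$ be first nonincreasing and then nondecreasing. At all but one of the valleys, $U(\mu_{2i})\ge\min\{U(\mu_{2i-1}),U(\mu_{2i+1})\}$. Hence $U$ exceeds $\mathcal E$ there by at least $\frac1{30}\sqrt{d/n}$, even if $U$ is computed with full knowledge of both distributions.

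## 6. CONCLUSIONS

We have determined, in the regimes of Table II, how many deep valleys the error of weighted risk minimization can have and how many solutions its weights can select. The results concern the exact 0–1 minimizer analyzed for 2SW-MDA, and do not cover surrogate losses. They are asymptotic, and the constants are too large to describe small datasets. The optimal dependence on $d$ and on the logarithms in Theorem 2 remains open.

## APPENDIX

### A: Proof of Lemma 1

PROOF. (i) Write $\varphi=\varphi_{h,s}$. Independently replace each $z\in S_s$ with probability $\varphi_-(z)$ by a point $z'$ drawn from the law proportional to $\varphi_+P_s$. Since $P_s\varphi_+=P_s\varphi_-$, the resulting points have law $(1+\varphi)P_s$.

A replacement increases $L_s(g)-L_s(h)$ by $\ell_g(z')+1-\ell_g(z)\in[0,2]$. The total increase is a sum of independent variables in $[0,2]$ and has mean $G_s(h,g)$. By Chernoff's bound it falls below $G_s/2$ with probability at most $e^{-G_s/16}$. A union bound over the pairs $(g,s)$ with $G_s\ge64D$ gives failure probability at most $k|\mathbb H|e^{-4D}\le e^{-2D}$.

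(ii) We have $(1+\varphi)^q\le e^{q\varphi}\le1+q\varphi+q^2\varphi^2$. So the likelihood ratio of the tilted samples has $L^q$ norm at most $e^{q\chi}$. Hölder's inequality gives $\widetilde\Pr_h(A_h)\le e^{q\chi}\Pr(A_h)^{1-1/q}$. A second application, to the sum over $h$, contributes $|\mathbb H|^{1/q}\le e^{D/q}$. □

### B: Reduction to Finite Classes

Let $m=2+\sum_sn_s$. Draw a pool of $T=m^4$ points from each $P_s$, and form $S_s$ by drawing $n_s$ indices of its pool with replacement. With probability at least $1/2$ no index repeats, and conditionally on this event the samples have their original law. The original expectation of any nonnegative function of the samples is therefore at most twice its new expectation.

Given the pools, the samples are i.i.d. from the empirical laws of the pools. Merge hypotheses that have the same losses on all pools, and give each merged hypothesis the infimum of their values of $\Omega$. Every original minimizer remains a minimizer. By Sauer's lemma at most $(kT+1)^d\le e^{Cd\ln m}$ hypotheses remain.

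This reduces Theorem 2 to finite classes. For Theorem 1 we must also replace true errors by errors on the pool. By the standard VC uniform convergence bound, this costs at most $C\sqrt{d/T}$ in expectation, which the last term of (3) absorbs.

### C: Proof of Theorem 1

PROOF. By Appendix B we may take $\mathbb H$ finite. We may also assume $D\le n$, since otherwise (3) is trivial. We drop the domain index, write the objective as $L+\mu\Omega$, and put $\theta=\ln(\mu'/\mu)$.

Order $\mathbb H$ by decreasing true error, and let $h^\circ$ be the first minimizer at $\mu$. Let $g$ be a minimizer at $\mu'$ of least true error. It suffices to bound the expectation of

$$X=n\big(\epsilon(h^\circ)-\epsilon(g)\big)_+.$$

*A decrease of the error implies a near tie.* Put $\Delta=L(g)-L(h^\circ)$ and $\omega=\Omega(h^\circ)-\Omega(g)$. Optimality gives $\mu\omega\le\Delta\le\mu'\omega$. Hence $\omega,\Delta\ge0$, and the lead of $h^\circ$ over $g$ at $\mu$ is

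$$\Delta-\mu\omega\le(1-\mu/\mu')\Delta\le\theta\Delta.\tag{4}$$

By Bernstein's inequality, there is an event $\mathcal R$ of probability at least $1-e^{-D}$ on which all pairs $h,h'$ satisfy

$$L(h')-L(h)+n\big(\epsilon(h)-\epsilon(h')\big)\le3\sqrt{\rho(h,h')D}+4D.$$

Let $\nu=nP(\ell_g=1,\ell_{h^\circ}=0)$. If $X>0$, then $\rho(h^\circ,g)=2\nu+X$. If $X\ge64D$, then $3\sqrt{XD}+4D\le X/2$. Thus on $\mathcal R\cap\{X\ge64D\}$,

$$X+\Delta\le9\sqrt{\nu D}\le9\sqrt{nD}.\tag{5}$$

*Near ties are unlikely.* For $0<\delta\le(nD)^{-1/2}$, use the tilts $\varphi_h=\delta(\epsilon(h)-\ell_h)$. Then

$$G(h,h')=n\delta\big[(1-\epsilon(h))P(\ell_h>\ell_{h'})+\epsilon(h)P(\ell_h<\ell_{h'})\big].$$

In particular, $G(h^\circ,g)\ge\delta\nu$ when $X>0$.

Let $A_h$ be the event that $h=h^\circ$ and that $h$ leads every $h'$ at $\mu$ by at least $\Gamma(h,h')$. These events are disjoint. If $h=h^\circ$ and the coupling of Lemma 1(i) succeeds, then $h$ remains a minimizer and no new minimizer appears. Hence $\sum_h\widetilde\Pr_h(A_h)\ge1-e^{-D}$.

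Apply Lemma 1(ii) with $\chi=n\delta^2$ and $q=\delta^{-1}\sqrt{D/n}$. Here $q\ge D\ge2$ and $q\delta\le1$. We obtain

$$\Pr\Big(\bigcup_hA_h\Big)\ge(1-e^{-D})^2e^{-4\delta\sqrt{nD}}\ge1-2e^{-D}-4\delta\sqrt{nD}.\tag{6}$$

*Combining the estimates.* Fix $x\ge64D$ and take $\delta=200\theta D/x+6000D^2/x^2$. Suppose that $\delta\le(nD)^{-1/2}$, and that $\mathcal R$, $A_{h^\circ}$ and $X\ge x$ all hold. By (5), $\nu\ge x^2/(81D)$, so $\delta\nu\ge64D$. Then (4) and (5) give $\delta\nu/2\le9\theta\sqrt{\nu D}$. This implies $\delta\le162\theta D/x$, a contradiction. By (6),

$$\Pr(X\ge x,\mathcal R)\le2e^{-D}+\min\Big\{1,\ C\sqrt{nD}\Big(\frac{\theta D}x+\frac{D^2}{x^2}\Big)\Big\}.$$

This inequality is trivial if $\delta>(nD)^{-1/2}$.

Integrate over $64D\le x\le9\sqrt{nD}$, using $\min\{1,a/x\}\le\sqrt{a/x}$ and $\int_0^\infty\min\{1,b/x^2\}\,dx=2\sqrt b$. Since $X\le n\le e^D$,

$$EX\le CD+C\sqrt{nD}\sqrt{\theta D}+CD^{5/4}n^{1/4}.$$

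This proves (3). Under the stated condition on $n$, each valley requires $\ln(\mu_{2i}/\mu_{2i-1})\ge\kappa^2/(4C^2D)$. Summing over the valleys gives the last claim. □

### D: Proofs of Theorem 2 and Corollary 1

We use the following form of the partition in [Calinescu et al. 2004].

LEMMA 2. *Let $\rho$ be a pseudometric on at most $e^D$ points, where $D\ge1$, and let $r,K>0$. There is a random map $c$ from this set to itself such that $\rho(h,c(h))\le Kr$ for all $h$, and such that for each $h$ the map is constant on the closed ball of radius $r$ about $h$ with probability at least $1-4D/K$.*

PROOF. Choose $t$ uniformly in $[0,Kr]$ and, independently, a random ordering of the points. Map each point to the first point within distance $t$ of it.

Fix $h$, and list the points as $h_1,h_2,\dots$ by increasing distance from $h$. Let $h_i$ be the first point in the random order with $\rho(h,h_i)\le t+r$. If $\rho(h,h_i)\le t-r$, the whole ball is mapped to $h_i$. Otherwise $|\rho(h,h_i)-t|\le r$ and $h_i$ precedes $h_1,\dots,h_{i-1}$. For given $i$ this has probability at most $2/(Ki)$. The sum over $i$ is at most $2(1+D)/K$. □

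PROOF OF THEOREM 2. By Appendix B we may assume $|\mathbb H|\le e^D$ with $D=Cd\ln m$, where also $D\ge2+\log_2m$. Fix an order on $\mathbb H$.

Call $h$ a *representative* if it minimizes $J_w$ for some $w\in W$ and is the first hypothesis with its values of $(\Omega,L_1,\dots,L_k)$. Minimizers with the same error vector have the same value of $\Omega$. So each counted vector has exactly one representative, and

$$E\,N(W)=\sum_h\pi(h),\qquad\pi(h)=\Pr(h\text{ is a representative}).$$

Set

$$K=8kD^2,\qquad\eta=\frac1{16kD^{5/2}},\qquad Q=\lceil(384D/\eta)^2\rceil.$$

*Step 1: Common centers.* Put $\sigma_s(h)=\min\{\epsilon_s(h),1-\epsilon_s(h)\}$. The *type* of $h$ in domain $s$ records whether $\epsilon_s(h)\le1/2$, together with the integer $\lceil\log_2\max\{1,n_s\sigma_s(h)\}\rceil$. There are at most $2D$ types. If $h,g$ have the same type, then $\rho_s(h,g)\le n_s(\sigma_s(h)+\sigma_s(g))$. Hence

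$$\rho_s(h,g)\le2\ \text{ if }n_s\sigma_s(h)\le1,\qquad\rho_s(h,g)\le3n_s\sigma_s(h)\ \text{ otherwise}.\tag{7}$$

There are at most $D$ scales $r=1,2,4,\dots$ below $2n_s$. For each domain and scale, apply Lemma 2 within each type to obtain a map $c_{s,r}$. Call $h$ *good* if every $c_{s,r}$ is constant on the ball of radius $r$ about $h$ within its type.

Each $h$ is good with probability at least $1-4kD^2/K=1/2$. We can therefore fix the maps, independently of the samples, so that

$$\sum_{h\text{ good}}\pi(h)\ge\tfrac12E\,N(W).\tag{8}$$

*Step 2: The tilts.* Fix $h$ and $s$, and omit $s$ from the notation. If $n\sigma(h)\le1$, take $\varphi_h=0$. Otherwise put

$$\psi=\eta\sum_r r^{-1/2}\,\mathbf 1\{\ell_h\ne\ell_{c_r(h)}\},$$

$$\varphi_h=\begin{cases}-\psi-P[\psi(1-\ell_h)]/\epsilon(h),&\ell_h=1,\\ \ \ \psi+P[\psi\ell_h]/(1-\epsilon(h)),&\ell_h=0.\end{cases}$$

This function has mean zero and the required signs, and $|\varphi_h|\ge\psi$.

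Write $\sigma=\sigma(h)$. By (7), $\rho(h,c_r(h))\le\min\{Kr,3n\sigma\}\le\sqrt{3Krn\sigma}$. Also $\sum_rr^{-1/2}\le4$. It follows that

$$\psi\le4\eta,\qquad P\psi\le12\eta\sigma,\qquad\sqrt{nP\psi^2}\le\eta D\sqrt K,\qquad nP\psi\le\eta D\sqrt{3Kn\sigma}.$$

The correction $|\varphi_h|-\psi$ is at most $P\psi/\sigma$, and its second moment is at most $(P\psi)^2/\sigma$. Hence $\|\varphi_h\|_\infty\le16\eta\le1/D$ and $nP\varphi_h^2\le9K\eta^2D^2\le1/(kD)$. Lemma 1(ii) therefore applies with $q=D$ and $\chi=1/D$.

Now let $h,g$ be good and of the same type in domain $s$, with $\rho=\rho_s(h,g)>2$. Choose the scale with $r/2<\rho\le r$. Then $c_{s,r}(h)=c_{s,r}(g)$. Wherever $h$ and $g$ disagree, one of them disagrees with this common center. Thus

$$G_s(h,g)+G_s(g,h)\ge\eta\rho/\sqrt r\ge\eta\sqrt{\rho/2}.\tag{9}$$

*Step 3: Representatives with a lead.* For good $h$, let $A_h$ be the event that $h$ is a representative and that some $w\in W$ satisfies

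$$J_w(g)-J_w(h)\ge\sum_sw_s\Gamma_s(h,g)\quad\text{for all }g.\tag{10}$$

For other $h$, let $A_h$ be empty.

Suppose that a good $h$ is a representative and that the coupling of Lemma 1(i) succeeds. Then (10) holds for the tilted samples, with the same $w$. If $g$ has the same values of $\Omega$ and $\tilde L$ as $h$, then $L_s(g)\le L_s(h)$ for all $s$. Optimality of $h$ forces equality, so $g$ does not precede $h$. Thus $h$ remains a representative, and $\widetilde\Pr_h(A_h)\ge\pi(h)-e^{-2D}$.

By (8) and Lemma 1(ii),

$$E\,N(W)\le C\Big(1+E\sum_h\mathbf 1_{A_h}\Big).\tag{11}$$

*Step 4: Counting.* A binomial variable $B$ of mean $\rho$ satisfies $Ee^B\le e^{2\rho}$. So, except with probability $k|\mathbb H|^2e^{-5D}\le e^{-2D}$,

$$|L_s(g)-L_s(h)|\le2\rho_s(h,g)+5D\quad\text{for all }s,h,g.\tag{12}$$

The exceptional event contributes at most $1$ to the expectation in (11). Fix samples satisfying (12). Divide the hypotheses for which $A_h$ holds according to their types and the residues of $L_s(h)$ modulo $Q$, in all domains. This gives at most $(2DQ)^k$ classes. For each such hypothesis choose a weight vector satisfying (10).

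Take distinct $h,g$ in one class, with chosen weights $w,w'$. Put $\Delta_s=L_s(g)-L_s(h)$. Both are representatives, so some $\Delta_s$ is nonzero.

Every nonzero $\Delta_s$ has $|\Delta_s|\ge Q$, and then (12) gives $\rho_s(h,g)\ge|\Delta_s|/4$. By (9), one of $G_s(h,g)$ and $G_s(g,h)$ is at least $\eta\sqrt{|\Delta_s|}/6\ge64D$. Adding (10) for $h$ and for $g$ cancels $\Omega$ and yields

$$\sum_s(w_s-w_s')\Delta_s\ge\frac\eta{12}\sum_s\min\{w_s,w_s'\}\sqrt{|\Delta_s|}.$$

The corresponding inequality holds for at least one individual $s$ with $\Delta_s\ne0$. Exchanging $h$ and $g$ if necessary, assume $\Delta_s>0$. Then $w_s/w_s'\ge1+\eta/(12\sqrt{\Delta_s})$, so

$$\ln w_s-\ln w_s'\ge\frac{\eta}{24\sqrt{\Delta_s}}.\tag{13}$$

For every domain put $b_s=(n_s/R)^{2/3}$. Using the chosen weights of $h$, define

$$u_s(h)=\frac{24\sqrt{b_s}}\eta\ln w_s-\frac{L_s(h)}{b_s}.$$

In the coordinate found above, (13) gives

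$$u_s(h)-u_s(g)\ge\sqrt{b_s/\Delta_s}+\Delta_s/b_s>1.$$

So $h\mapsto(\lfloor u_1(h)\rfloor,\dots,\lfloor u_k(h)\rfloor)$ is injective on each class. Coordinate $s$ takes at most $(24/\eta+3)R^{2/3}n_s^{1/3}$ values. Consequently

$$\sum_h\mathbf 1_{A_h}\le\prod_s\Big(\frac{54DQ}\eta R^{2/3}n_s^{1/3}\Big).$$

Since $DQ/\eta\le Ck^3D^{11}$, the theorem follows from (11). □

PROOF OF COROLLARY 1. Let $L_0$ count target errors, and let $h$ be a minimizer for some positive weights. The polyhedron

$$\Big\{v\in\mathbb R^{k+1}:\ v_s\ge1\text{ for all }s,\ \ \sum_{s=0}^kv_s\big(L_s(g)-L_s(h)\big)\ge0\text{ for all }g\Big\}$$

is nonempty and contains no line, so it has a vertex. By Cramer's rule the coordinates of this vertex are at most $B=(k+1)!\,n^{k+1}$. Hence $h$ minimizes (2) with $\Omega=L_0$ for some $w\in[1/B,B]^k$. Apply Theorem 2 with $R=2\ln B\le Ck\ln(2kn)$. □

### E: Proof of Theorem 3

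PROOF. Taking $C$ large ensures that $M\ge5$, that $\tau\ge\sqrt{nd}/30\ge4$, and that all $p_j$ and $\Omega_j/n$ lie in $[1/3,2/3]$.

*Size of the class.* A $\mathrm{Bin}(n,p)$ variable equals $x$ with probability at least $(n+1)^{-1}e^{-n\,\mathrm{KL}(x/n\|p)}$. Bounding the divergence by the $\chi^2$ divergence gives $F_j(x_j)\ge(n+1)^{-1}e^{-72\tau^2/n}$. Thus $|\mathbb H|\le2M(n+1)e^{0.32d}\le2^d$.

*Concentration within a group.* For integers $1\le y\le np_j$, the ratio of the binomial probabilities at $y-1$ and $y$ is at most $y/(np_j)$. Summing gives

$$F_j(y-1)\le e^{-(np_j-y)/n}F_j(y).$$

Let $Y_j=\min_{h\in\mathbb H_j}L(h)$, where $L$ counts target errors. Recall that $np_j-x_j\ge\tau$ and $1\le|\mathbb H_j|F_j(x_j)\le2$. A union bound gives the first inequality below, and independence gives the second:

$$\begin{aligned}\Pr(Y_j\le x_j-y)&\le2e^{-y\tau/n}&&(y\ge0),\\ \Pr(Y_j>x_j+y)&\le\exp\big(-e^{\lfloor y\rfloor\tau/(2n)}\big)\le2e^{-y\tau/(2n)}&&(0\le y\le\tau/2).\end{aligned}\tag{14}$$

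Put $b=\tau/(16M)$ and $\gamma=b\tau/(2n)$. The choice of $M$ gives $\gamma\ge6$, and $n\ge d^3$ gives $b\ge d$. Let $\mathcal S$ be the event that the empirical source error of every $h\in\mathbb H_j$, for every $j$, is within $b/(2n)$ of $\Omega_j/n$. By Hoeffding's inequality, $\Pr(\mathcal S^c)\le2^{d+1}e^{-b^2/2}\le1/n$.

*Part (i).* Let $w_j=1-j/(2M)$ and $\mu_j=1/w_j$, so that $1<\mu_1<\dots<\mu_M=2$. Direct calculation gives

$$(w_jx_i+\Omega_i)-(w_jx_j+\Omega_j)=4b(i-j)^2.\tag{15}$$

Let $I$ be the group selected at $\mu_j$. On $\mathcal S$, the event $I=i\ne j$ requires

$$(Y_j-x_j)+(x_i-Y_i)\ge3b(i-j)^2.$$

So either $Y_j>x_j+b|i-j|$ or $Y_i\le x_i-b|i-j|$. For integers $1\le a\le M$, (14) gives

$$\Pr(|I-j|\ge a,\mathcal S)\le2e^{-\gamma a}+4\sum_{l\ge a}e^{-2\gamma l}\le10e^{-\gamma a}.$$

Hence $E[|I-j|\mathbf 1_{\mathcal S}]\le20e^{-\gamma}\le1/16$. Since $|p_i-p_j|\le4\tau|i-j|/n$,

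$$|\mathcal E(\mu_j)-p_j|\le\frac\tau{4n}+\frac1n\le\frac\tau{2n}.\tag{16}$$

For even $j<M$, both $p_{j-1}$ and $p_{j+1}$ are at least $p_j+2\tau/n$. This gives $\lfloor(M-1)/2\rfloor$ valleys of depth $\tau/n$.

*Part (ii).* With probability at least $1-1/n-12e^{-\gamma}\ge0.9$, the event $\mathcal S$ holds and $|Y_i-x_i|\le b$ for $i=1,2,3$. Then $Y_1<Y_2<Y_3$, and (15) gives

$$wY_i+\Omega_i+b/2<wY_2+\Omega_2-b/2$$

for $(i,w)=(1,w_1)$ and $(i,w)=(3,w_3)$. The first inequality persists for all $w\ge w_1$, and the second for all $w\le w_3$. So on this event group 2 is not selected at any $\mu\notin(\mu_1,\mu_3)$.

Every other group has true error at least $p_2+2\tau/n$. For such $\mu$, (16) therefore gives

$$\mathcal E(\mu)\ge p_2+1.8\,\tau/n\ge\mathcal E(\mu_2)+\tau/n.$$

Finally, $\mu_3/\mu_1=1+2/(2M-3)\le1+C/d$. □

### F: Proof of Theorem 4

PROOF. For $a\in[1/2,1]^k$, choose $\mu\beta^s=2a_s/k$. Up to a constant, the objective (1) is

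$$\sum_s\Big(\frac{(t_s-a_s)^2}k+Z_s(t_s)\Big).$$

Here $Z_s$ is a combination of two centered empirical distribution functions, with coefficients and densities bounded by $2$. Conditioning on the number of points in an interval and applying the Dvoretzky–Kiefer–Wolfowitz inequality gives

$$E\sup_{|t-a_s|\le r}|Z_s(t)-Z_s(a_s)|\le C\sqrt{r/n}.$$

A minimizer with $2^jr\le|t_s-a_s|\le2^{j+1}r$ requires $|Z_s(t_s)-Z_s(a_s)|\ge4^jr^2/k$. By Markov's inequality, summed over $j\ge0$ and over $s$, some minimizer has $\|t-a\|_\infty\ge r$ with probability at most $Ck^2n^{-1/2}r^{-3/2}$. This is at most $1/4$ for $r=C'k^{4/3}n^{-1/3}$ with $C'$ large.

Let $a$ range over a grid of spacing $3r$ in $[1/2,1]^k$ with at least $(6r)^{-k}$ points. For large $n$, with probability at least $1-kr^{-1}e^{-nr}\ge3/4$, every source has a sample in the middle third of every gap between consecutive grid values. On this event, the grid points whose minimizers satisfy $\|t-a\|_\infty<r$ give different error vectors. Each grid point therefore contributes its own error vector with probability at least $1/2$, and the expected count is at least $\frac12(6r)^{-k}=c_kn^{k/3}$. □
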